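# ON THE MEAN DISTANCE BETWEEN TWO PERTURBATIONS OF A SYSTEM OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniel asked whether two rank-preserving perturbations of a linear system with hidden equalities have solution sets within $O(\varepsilon)$ of each other when their data differ by $\varepsilon$. They need not. We show that for bounded sets the estimate does hold in the mean, when only right-hand sides are averaged, over a small cube at least as large as the perturbations. For $m\times n$ matrices with $\|B\|\le1$ and $\|x\|\le\kappa\|(Bx)^+\|$, the mean Hausdorff distance over a unit cube of right-hand sides near the origin is at most of order
$$m\kappa\varepsilon\,\min\{\log(2+1/(m\varepsilon)),\ n\log(m\kappa)\}.$$
We construct systems attaining this order for every $\varepsilon\le1/m$, provided that $\kappa\ge3$, $m\kappa\ge n^2$, $m\ge n\log(m\kappa)$ and $n\ge c\log\log(m\kappa)$. For each $\alpha<1$, a second construction attains $\varepsilon\kappa(\log\kappa)^\alpha$ for small $\varepsilon$ with only $O(\log\log\kappa)$ inequalities. Hence any bound linear in $\kappa\varepsilon$ must be exponential in $m$.

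## 1. Preliminaries

Write a nonempty polyhedron as
$$S=\{x\mid Ax\le a,\ Bx\le b\},\quad\text{where } Bx=b \text{ on } S \text{ and } A\hat x<a \text{ for some }\hat x\in S.\tag{1.1}$$
Every consistent finite system can be arranged in this way, an equation being entered in $B$ as two opposite inequalities. Primes denote perturbed data and the sets they define. We use the $\ell_\infty$-norm and its induced matrix norm, and write $v^+$ for the positive part of $v$. Our starting point is Theorem 4.2 of [Daniel (1973)].

DANIEL'S THEOREM. *There are $c,\varepsilon_0>0$ with the following property. Suppose that the data of $S'$ are within $\varepsilon'$ of those of $S$, that $S'\neq\emptyset$, and that $\operatorname{rank}B'=\operatorname{rank}B$. Then $\operatorname{dist}(s,S')\le c\varepsilon'(1+\|s\|)$ for each $s\in S$ with $\varepsilon'(1+\|s\|)\le\varepsilon_0$.*

Daniel also compared two perturbations $S'$ and $S''$ with each other, but only when all equalities are imposed explicitly. He expected the same estimate in general. It fails (Example 3.1). We claim no novelty for this failure, which reflects the unboundedness of the constant of [Hoffman (1952)] under changes of the matrix; see [Luo and Tseng (1994)]. Our purpose is to find out how much of the estimate survives.

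The essential case is $S=\{0\}$. Let $\mathcal B(m,n,\kappa)$ be the class of $m\times n$ matrices satisfying
$$\|B\|\le 1,\qquad \|x\|\le\kappa\|(Bx)^+\|\quad\text{for all }x.\tag{1.2}$$
Necessarily $m>n$ and $\kappa\ge1$. Put $S(b)=\{x\mid Bx\le b\}$. All rows of $Bx\le0$ are hidden equalities, and all small perturbations preserve the rank. Every point of $S(b)$ is within $\kappa\|b\|$ of $S(0)$, so $\kappa$ plays the part of Daniel's constant.

Let $H$ be the Hausdorff distance, taken to be zero if either set is empty. Call a cube $b^0+[0,1]^m$ *admissible* if $\|b^0\|\le1$. Since $S(\rho b)=\rho S(b)$ for $\rho>0$, the unit size is only a normalization. Define
$$\omega(\varepsilon)=\omega(m,n,\kappa;\varepsilon)=\sup\ \mathbf E\,H\big(\{x\mid B'x\le b\},\ \{x\mid B''x\le b+\Delta\}\big).\tag{1.3}$$
Here $b$ is uniform on an admissible cube. The supremum is over all such cubes, all $\|\Delta\|\le\varepsilon$, and all $B',B''\in\mathcal B(m,n,\kappa)$ with $\|B'-B''\|\le\varepsilon/\kappa$. The matrices are not random. We compare $\omega$ with
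$$\Phi(\varepsilon)=m\kappa\varepsilon\,\min\Big\{\log\Big(2+\frac1{m\varepsilon}\Big),\ n\log(m\kappa)\Big\}.\tag{1.4}$$

We prove that $\omega\le c\Phi$ always (Theorem 4.1). We prove the reverse inequality, up to an absolute constant, for all $\varepsilon\le1/m$ when
$$\kappa\ge3,\qquad m\kappa\ge n^2,\qquad m\ge n\log(m\kappa),\qquad n\ge c_1\log\log(m\kappa),\tag{1.5}$$
where $c_1$ is a large absolute constant (Theorem 4.4). In this range the best Lipschitz constant in the mean therefore has order exactly $mn\kappa\log(m\kappa)$. Almost all of the factor $\log\kappa$ persists with only $O(\log\log\kappa)$ inequalities (Theorem 4.5). Finally, Daniel's expected estimate holds in the mean for every bounded system (1.1) (Theorem 4.6), whereas it can fail for every moment of order $p>1$ (Example 3.1).

The closest earlier bounds come from [Robinson (1975a,b)] and [Renegar (1994)]. They estimate the distance by $\varepsilon$ times the size of the set, divided by the distance of the data from infeasibility. Averaging this gives the first term of the minimum in (1.4), which is not $O(\varepsilon)$. Our lower bound shows that, under (1.5), this term is sharp until $\varepsilon$ falls to $(m\kappa)^{-cn}$. Our upper bound shows that the logarithm then stops growing.

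Exact constants for an individual matrix or system are given in [Peña, et al. (2021)], [Cánovas, et al. (2020)] and [Camacho, et al. (2025)]. The probabilistic analyses of [Dunagan, et al. (2011)] and [Bürgisser and Amelunxen (2012)] randomize the matrix and bound the mean logarithm of a condition number. Random right-hand sides with a fixed matrix are used to study the simplex method in [Bach, et al. (2025)]. We know of no earlier bound for (1.3) that is linear in $\varepsilon$.

Three ideas below have precedents. Dividing a parameter range into a few eventful windows and long quiet stretches goes back to [Vavasis and Ye (1996)]. Nested convex sets of great Hausdorff length were obtained by cutting off small caps in [Bolte, et al. (2010)]. Generating exponentially many scales from a recursively defined pair of variables is the device of [Allamigeon, et al. (2018)].

Below, $e$ is the vector of ones and $e_i$ is the $i$th unit vector. The letter $c$ denotes a positive constant which may change from line to line, and which is absolute unless we say otherwise. In §2 we study the sets $S(b)$ along a line of right-hand sides. Section 3 contains the first example and the tools for the lower bounds. The theorems are proved in §4.

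## 2. On the structure of the family $S(b+te)$

Fix $B\in\mathcal B(m,n,\kappa)$ and let $F=(-B\ \ e)$. Its rows $F_j$ have $\ell_1$-norm at most 2. It has full column rank, because $Bx=te$ implies $Bx\le0$ or $B(-x)\le0$, and hence $x=0$. For $z=(x,t)$ define the slack vector $s(z)=b+Fz$, and let $P(b)=\{z\mid s(z)\ge0\}$. By duality,
$$\tau(b):=\min\{t\mid (x,t)\in P(b)\}=\max\{-y^Tb\mid y\ge0,\ y^TB=0,\ y^Te=1\}.\tag{2.1}$$
We have $|\tau(b)|\le\|b\|$, since $(0,\|b\|)\in P(b)$ and $Bx<0$ has no solution. The function $\tau$ is convex and nonincreasing, and $\tau(b+te)=\tau(b)-t$.

The *height* of $z$ is $t-\tau(b)$. It equals $y^Ts(z)$ for every optimal $y$. By the theory of linear programming there is an *optimal basis*: a set $I$ of $n+1$ indices such that $F_I$ is nonsingular, $-F_I^{-1}b_I$ attains the minimum, and some optimal $y$ vanishes outside $I$.

Put $R=10\kappa$ and suppose that $\|b\|\le3$. Then (1.2) gives
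$$\|z\|\le R,\quad\|s(z)\|\le2R\qquad\text{for all } z\in P(b)\text{ of height at most }4.\tag{2.2}$$
The sets $K_u=S(b+(\tau(b)+u)e)$, $0\le u\le4$, are nonempty and increasing. By Hoffman's theorem they form a continuous curve in the metric $H$. Let $\Lambda(b)$ be its length; this depends only on the line $b+\mathbb Re$. Convexity of $P(b)$ gives Robinson's estimate
$$H(K_v,K_u)\le\frac{u-v}{u-u_0}\,H(K_{u_0},K_u)\qquad(0\le u_0\le v<u\le 4).\tag{2.3}$$
Taking $u_0=0$, we see that the length over $[v,u]$ is at most $2R\log(u/v)$. This diverges as $v\to0$. The next lemma gives conditions under which only a bounded number of scales contribute.

LEMMA 2.4. *Let $\|b\|\le3$, $X\ge20mR$ and $\delta=X^{-4}$. Suppose that an optimal basis $I$ and its multiplier $y$ satisfy*
$$|\det F_I|\ge X^{-(n+1)},\tag{2.5}$$
$$\tau(b-\delta e_i)-\tau(b)\le2y_i\qquad(1\le i\le m).\tag{2.6}$$
*Then $\Lambda(b)\le25R(n+1)\log X$.*

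*Proof.* Number the rows so that $y_1\ge\dots\ge y_p>0$ are the nonzero multipliers; thus $p\le n+1$. Let $M$ have rows $y_jF_j$, $j\le p$, and singular values $\sigma_1\ge\dots\ge\sigma_p>0$. The rows with $j\ge k$ form a matrix of spectral norm at most $Xy_k$, so $\sigma_k\le Xy_k$.

The product $\prod_k(\sigma_k/y_k)$ is the $p$-dimensional volume spanned by $F_1,\dots,F_p$. This is at least $2^{-(n+1)}|\det F_I|\ge X^{-2(n+1)}$. Hence the *windows*
$$W_k=[X^{-5}\sigma_k,\ X^5y_k],\qquad k\le p,$$
have total logarithmic length at most $12(n+1)\log X$. They contribute at most $24R(n+1)\log X$ to $\Lambda(b)$.

The rest of $(0,4]$ consists of at most $n+2$ intervals. It suffices to show that each contributes at most 1. Fix one of them. The windows lying above it are $W_1,\dots,W_k$ for some $k$, and $k\ge1$ because $y_1\ge1/m$. Every $u$ in the interval therefore satisfies
$$u<X^{-5}\sigma_k,\qquad y_j<X^{-5}u\quad(k<j\le m).$$

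Let $z\in P(b)$ have height $u$. We first make its first $k$ slacks vanish. By Weyl's inequality, the first $k$ rows of $M$ have least singular value at least $\sigma_k-X^{-4}u\ge\sigma_k/2$. The nonnegative numbers $y_js_j(z)$ sum to $u$. Thus there is a vector $d$ with
$$F_jd=-s_j(z)\quad(j\le k),\qquad\|d\|\le2u/\sigma_k.$$
The remaining slacks of $z+d$ lie in $[-4u/\sigma_k,\,3R]$. Its height is therefore at most $3mRX^{-5}u\le u/2$.

Next we restore feasibility. For $j>k$, (2.6) provides $z^j\in P(b)$ with $s_j(z^j)\ge\delta$ and height at most $2y_j\le u/2$. For $j\le k$, let $z^j\in P(b)$ have height zero. The average $\bar z$ of these $m$ points lies in $P(b)$, has height at most $u/2$, and satisfies $s_j(\bar z)\ge\delta/m$ for $j>k$. Put
$$\lambda=\frac{4mu}{\delta\sigma_k}\le\frac{4m}{X}\le1,\qquad z'=(1-\lambda)(z+d)+\lambda\bar z.$$
Then $z'\in P(b)$, its height is at most $u/2$, and
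$$\|z'-z\|\le\|d\|+2R\lambda\le X^5u/(2\sigma_k).$$

This bounds $H(K_{u/2},K_u)$. By (2.3), $H(K_v,K_u)\le X^5(u-v)/\sigma_k$ for $u/2\le v\le u$. Our interval lies in $(0,X^{-5}\sigma_k)$, so it contributes at most 1. ∎

LEMMA 2.7. *Let $b$ be uniform on a cube contained in $[-3,3]^m$ with side between 1 and 2. Let $0<\eta\le1/2$ and $X=10mR/\eta$. With probability at least $1-\eta$, every optimal basis satisfies (2.5) and (2.6).*

*Proof.* The coordinates of $b$ are independent, with densities at most 1. If $I$ is optimal, then $\|F_I^{-1}b_I\|\le R$. This confines $b_I$ to a set of volume $(2R)^{n+1}|\det F_I|$. Summing over $I$, we find that (2.5) fails with probability at most $(2mR/X)^{n+1}\le\eta/5$.

Put $\gamma=X^{-(n+3)}$. Call $b$ *separated* if no slack at any vertex of $P(b)$ lies in $(0,\gamma)$. For $j\notin I$, the $j$th slack at $-F_I^{-1}b_I$ is $b_j$ plus a function of $b_I$. Thus $b$ fails to be separated with probability at most $m^{n+2}\gamma\le1/X$.

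Fix $i$ and all coordinates of $b$ except the $i$th. Write $b=b^*-\rho e_i$, where $b_i^*$ is the largest value allowed by the cube. Define
$$f(\rho)=\tau(b^*-\rho e_i)-\tau(b^*),\qquad\rho\ge0.$$
This function is nonnegative and nondecreasing. If $y$ is optimal at $b$, then (2.1) gives $f(\rho)\le\rho y_i\le2y_i$. Failure of (2.6) for this $i$ therefore implies
$$f(\rho+\delta)>2f(\rho).\tag{2.8}$$

We show that $f$ takes values on few scales. Let $y^*$ be optimal at $b^*$, and let $s$ be the slack vector of an optimal vertex of $P(b)$. Computing the height of this vertex in $P(b^*)$ gives
$$f(\rho)=(y^*)^T(s+\rho e_i).$$
Suppose that $b$ is separated and $\rho\ge\gamma$. Then each component of $s+\rho e_i$ is zero or lies in $[\gamma,3R]$. Hence $f(\rho)$ is zero or lies in one of the $m$ ranges $[\gamma y_k^*,\,3mRy_k^*]$. These ranges do not depend on $\rho$. Together with $\{0\}$, they are covered by at most
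$$m\big((n+4)\log_2X+1\big)+1\le X^3$$
intervals of the form $[v,2v]$, $v\ge0$.

The preimage under $f$ of each such interval is an interval. In it, (2.8) can hold only within $\delta$ of the right endpoint. So the probability that $b$ is separated and (2.6) fails for $i$ is at most $\gamma+X^3\delta\le2/X$. The total probability of failure is at most $\eta/5+(2m+1)/X\le\eta$. ∎

## 3. Introduction to the lower bounds

We begin by seeing why an average is needed, and why it must be the first moment.

EXAMPLE 3.1. For $0\le\theta\le1$ consider
$$x_1\le b_1,\qquad-x_1\le b_2,\qquad x_2\le b_3,\qquad\theta x_1-x_2\le b_4.$$
The rank is always 2. Take $\theta=0$, $b=0$ as the unperturbed system, and let $\theta,\rho>0$ be small. For $b=\rho(1,1,0,\theta)$ the solution set contains $(\rho,0)$. For $b=\rho(1,1,0,-\theta)$ it is the single point $(-\rho,0)$. The data differ by $2\theta\rho$ and the sets by at least $2\rho$, so there is no uniform Lipschitz estimate.

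Now let $b$ be uniform on $[1,2]^2\times[-\frac12,\frac12]^2$, and let $\varepsilon\le\theta/4$. With probability at least $\theta/2$ we have $|b_3+b_4|\le\theta/2$. The largest feasible $x_1$ is then $(b_3+b_4)/\theta$, and adding $\varepsilon e$ to $b$ increases it by $2\varepsilon/\theta$. Thus
$$\mathbf E\,H(S(b),S(b+\varepsilon e))^p\ge\theta^{1-p}\varepsilon^p\qquad(p\ge1).$$
Halving the matrix doubles the sets and puts it in $\mathcal B(4,2,4)$. For $p>1$, therefore, no bound $O(\varepsilon^p)$ holds uniformly on this class.

In this example two nearly opposite rows sweep a hyperplane across a segment. We shall replace the segment by a polytope in which the sweep causes many large changes.

LEMMA 3.2. *Let $\kappa\ge3$, $k_0\ge1$, $B_0\in\mathcal B(m-2k_0,n-1,\kappa)$ and $\|f\|_1\le1/\kappa$. For $b$ uniform on an admissible cube put*
$$Y_z=\{v\mid B_0v\le b,\ f^Tv\le z\}.$$
*Suppose that, with probability at least $1/2$, there are $N$ intervals $[z_l,z_l']\subset[-1/(2k_0),1/(2k_0)]$ with disjoint interiors, and points $v_l\in Y_{z_l'}$, such that*
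$$Y_{z_l}\ne\emptyset,\qquad\operatorname{dist}(v_l,Y_{z_l+4\varepsilon})\ge g>0.$$
*Then $\omega(m,n,\kappa;\varepsilon)\ge k_0Ng\varepsilon/6$, already for a pair with $B'=B''$.*

*Proof.* Add a variable $x_n$, together with $k_0$ copies of each of the rows $(f^Tv-x_n)/2$ and $x_n/2$. The new matrix has norm at most 1. If all its rows take values at most 1, then $\|v\|\le\kappa$ and $-3\le x_n\le2$. By homogeneity it belongs to $\mathcal B(m,n,\kappa)$.

Let each new right-hand side be uniform on $[0,1]-3/(8k_0)$. The solution set projects onto $Y_Z$, where $Z$ is twice the sum of the least right-hand sides in the two groups. The sum of two independent minima of $k_0$ uniform variables on $[0,1]$ has density at least
$$k_0^2s(1-s)^{k_0-1}\ge k_0/6\qquad\text{at } s\in[1/(2k_0),1/k_0].$$
Hence $Z$, which is independent of $b$, has density at least $k_0/12$ on $[-1/(2k_0),1/(2k_0)]$.

Raising the new right-hand sides by $\varepsilon$ raises $Z$ by $4\varepsilon$. Put $\psi(z)=\operatorname{dist}(v_l,Y_z)$. This function is nonincreasing and vanishes for $z\ge z_l'$. Therefore
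$$\int_{z_l}^{z_l'}H(Y_z,Y_{z+4\varepsilon})\,dz\ge\int_{z_l}^{z_l'}\big(\psi(z)-\psi(z+4\varepsilon)\big)\,dz=\int_{z_l}^{z_l+4\varepsilon}\psi(z)\,dz\ge4\varepsilon g.$$
Projection does not increase $H$. Summing over $l$ and averaging over $b$ proves the lemma. ∎

To use few inequalities, we need exponentially many cuts, each acting at its own scale, described by a system of linear size. For the rest of this section fix integers $d\ge1$ and $q\ge2$, on which constants may depend. Put
$$h=2d+2,\qquad\mu=hq,\qquad N=q^{d+2}.$$
Write $z=(x,y,\lambda)\in\mathbb R^d\times\mathbb R\times\mathbb R$, and let $|\cdot|$ be the Euclidean norm. Define
$$\varphi_{p,r}(z)=2p^Tx+(r-|p|^2)\lambda-y,\qquad\langle x,v\rangle=(x,\,|x|^2+v,\,1).$$
Then $\varphi_{p,r}\langle x,v\rangle=r-v-|x-p|^2$, so the cuts $\varphi_{p,r}\le0$ are tangent to translates of a paraboloid.

List the $N$ pairs $(p_a,r_a)$ with $p_a\in q^{-1}\{0,\dots,q-1\}^d$ and $r_a\in q^{-2}\{0,\dots,q^2-1\}$. Number them $a=0,\dots,N-1$ so that $r_a$ is nondecreasing. The linear maps
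$$A_az=\big(\mu(x-p_a\lambda),\ -\mu^2\varphi_{p_a,r_a}(z),\ \lambda\big)$$
have integer coefficients, and $A_a\langle x,v\rangle=\langle\mu(x-p_a),\mu^2(v-r_a)\rangle$.

For the empty word put $p_\emptyset=0$ and $r_\emptyset=0$. For a word $w=aw'$ in the letters $0,\dots,N-1$ put
$$p_w=p_a+p_{w'}/\mu\in[0,1]^d,\qquad r_w=r_a+r_{w'}/\mu^2\in[0,1].$$
If $w$ has length $k$, let $\varphi_w=\varphi_{p_w,r_w}$ and $o_w=\langle p_w,r_w-\mu^{-2k}\rangle$. Substitution gives
$$\varphi_{w'}\circ A_a=\mu^2\varphi_w,\qquad A_ao_w=o_{w'},\qquad\varphi_w(o_w)=\mu^{-2k},\qquad\|o_w\|\le d+1.\tag{3.3}$$

Every $\varphi_w$ is nonpositive on the cone
$$C=\{z\mid\lambda\ge0,\ y\ge2d\|x\|+\lambda\},$$
which is defined by $2d+1$ linear inequalities. Call $z$ *deep* if $\lambda=1$ and $y\ge2d\|x\|+2$. The ball of radius $1/h$ about a deep point lies in $C$. The point $z^\circ=(0,2,1)$ is deep, and $\varphi_w(z^\circ)\ge-(d+2)$. Moreover,
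$$A_jo_w\ \text{is deep whenever } w=aw'\text{ and } j<a.\tag{3.4}$$
To see this, write $A_jo_w=\langle x,v\rangle$. If $r_j<r_a$, then $v\ge h^2-1$. If $r_j=r_a$, then $v\ge-1$ and $\|x\|\ge h-1$. In both cases $\|x\|^2-2d\|x\|+v\ge2$.

LEMMA 3.5. *Let $\Omega_0$ be a sufficiently large integer and put $\Omega_k=\Omega_0^{(5N)^k}$. For each $k\ge0$ there is a homogeneous system $\Gamma_k$ of at most $c(k+1)$ linear inequalities, with integer coefficients of magnitude at most $\Omega_k^{5N}$, in $(k+1)(d+3)$ variables that include $z$ and a scalar $t$. There are also numbers $t_w\in[\Omega_k^{-4N},1]$, one for each word of length $k$, any two differing by a factor of at least 8. For each such word:*

(i) *$\Gamma_k$ has a solution of norm at most $d+1$ with $z=o_w$ and $t=t_w$;*

(ii) *every solution has $t,\lambda\ge0$ and*
$$\mu^{2k}\varphi_w(z)\le\frac t{t_w}+\eta_k\Big(\frac t{t_w}+\lambda\Big),\qquad\text{where }\eta_k=\frac{1-2^{-k}}{20(d+1)}.$$

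*Proof.* Let $\Gamma_0$ be $t\ge0$, $\lambda\ge0$, $-y\le t$, and let $t_\emptyset=1$.

For $k\ge1$ put $\Omega=\Omega_k$ and $W=\Omega_{k-1}^{4N}$, so that $\Omega/W\ge\Omega_0^k$. Take $\Gamma_{k-1}$, with its distinguished variables renamed $z',t'$. Add new variables $z,t$, the inequalities $t,\lambda\ge0$, and, for $0\le j<N$, the conditions
$$\Omega^{-2j}A_jz+\Omega^{2j-1}t\,z^\circ-z'\in C,\qquad t'\le\Omega^{2j}t+\Omega^{-2j-1}\lambda.\tag{3.6}$$
Multiplication by $\Omega^{2N}$ makes the coefficients integers of the stated size. For $w=aw'$ put $t_w=\Omega^{-4a}t_{w'}$. The range and separation of these numbers follow from those of the $t_{w'}\in[1/W,1]$.

For (i), take $z=o_w$ and $t=t_w$. For the old variables take $\Omega^{-2a}$ times the solution belonging to $w'$. The second condition in (3.6) holds through its first term if $j\ge a$, and through its second term if $j<a$. For the first condition there are three cases.

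* If $j=a$, the vector is a positive multiple of $z^\circ$, by (3.3).
* If $j<a$, then $A_jo_w-\Omega^{-2(a-j)}o_{w'}\in C$, by (3.4). Scaling and adding a positive multiple of $z^\circ$ keeps it in $C$.
* If $j>a$, the coefficient of $z^\circ$ is at least $\Omega^{-2a}\Omega/W$. The other terms have norm at most $c\Omega^{-2a}$. Since $z^\circ$ is deep and $\Omega/W\ge\Omega_0$, the sum lies in $C$.

For (ii), put $s=t/t_w\ge\Omega^{4a}t$ and use (3.6) with $j=a$. Apply $\varphi_{w'}$ and the last coordinate to the first condition, and divide the second by $t_{w'}$. We obtain
$$\mu^2\varphi_w(z)\le\Omega^{2a}\varphi_{w'}(z')+\frac{(d+2)s}{\Omega},\qquad\Omega^{2a}\lambda'\le\lambda+\frac s\Omega,\qquad\Omega^{2a}\frac{t'}{t_{w'}}\le s+\frac{W\lambda}\Omega.$$
Together with (ii) for $w'$, these give
$$\mu^{2k}\varphi_w(z)\le s+\big(\eta_{k-1}+c\mu^{2k}W/\Omega\big)(s+\lambda),$$
where $c$ depends on neither $k$ nor $\Omega_0$. If $\Omega_0$ is large, then $c(\mu^2/\Omega_0)^k\le\eta_k-\eta_{k-1}$ for all $k\ge1$. ∎

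## 4. The main results

For $B\in\mathcal B(m,n,\kappa)$ define $\operatorname{osc}_\varepsilon(b)$ to be $H(S(b-\varepsilon e),S(b+\varepsilon e))$ if the smaller set is nonempty. Otherwise let it be the diameter of the larger set, or zero if that too is empty. Any two sets lying between $S(b-\varepsilon e)$ and $S(b+\varepsilon e)$ are within $\operatorname{osc}_\varepsilon(b)$ of each other.

THEOREM 4.1. *If $B\in\mathcal B(m,n,\kappa)$ and $b$ is uniform on an admissible cube, then $\mathbf E\operatorname{osc}_\varepsilon(b)\le c\Phi(\varepsilon)$ for all $\varepsilon>0$. Consequently $\omega(\varepsilon)\le c\Phi(\varepsilon)$.*

*Proof.* If $\varepsilon\ge1/m$, all sets concerned lie in the ball of radius $\kappa(2+\varepsilon)\le3m\kappa\varepsilon$, and both claims follow. Let $\varepsilon<1/m$. Taking $B=B'$, we see that both sets in (1.3) lie between $S(b-4\varepsilon e)$ and $S(b+4\varepsilon e)$. Only the first claim therefore needs proof.

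Let $Q=b^0+[0,1]^m$ be the cube, and let $Q_i$ be its facet $b_i=b_i^0$. Each point of $Q$ has the form $\beta+\rho e$, with $\beta$ in some $Q_i$ and $0\le\rho\le1$. This parametrization preserves volume. Thus, for $\psi\ge0$,
$$\int_Q\psi(b)\,db\le\sum_{i=1}^m\int_{Q_i}\int_0^1\psi(\beta+\rho e)\,d\rho\,d\beta.\tag{4.2}$$

In particular, $v=\varepsilon-\tau(b)$ has density at most $m$. The oscillation vanishes for $v<0$. By (2.3), it is at most $2R\min\{1,2\varepsilon/v\}$ for $v>0$. Splitting the range at $2\varepsilon$ and $2\varepsilon+1/m$ gives
$$\mathbf E\operatorname{osc}_\varepsilon\le4Rm\varepsilon\Big(2+\log\Big(1+\frac1{2m\varepsilon}\Big)\Big).$$
This accounts for the first term of the minimum in (1.4).

For the second term, use the curve $K_u$ belonging to $\beta$, with $u=\rho-\tau(\beta)\le3$. We have
$$\int_0^1\operatorname{osc}_\varepsilon(\beta+\rho e)\,d\rho\le4R\varepsilon+\int_\varepsilon^3H(K_{u-\varepsilon},K_{u+\varepsilon})\,du\le4R\varepsilon+2\varepsilon\Lambda(\beta).\tag{4.3}$$
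Let $\beta$ be uniform on $Q_i$, and let $\rho$ be independent and uniform on $[0,1/m]$. Then $\beta+\rho e$ has density at most $m$. It lies in the cube $b^0+[0,1+1/m]^m$, whose volume is less than 3. Since $\Lambda(\beta+\rho e)=\Lambda(\beta)$, Lemmas 2.4 and 2.7 give
$$\Pr\{\Lambda(\beta)>25R(n+1)\log(10mR/\eta)\}\le3m\eta\qquad(0<\eta\le1/2).$$
Integration of this tail yields $\mathbf E\Lambda(\beta)\le c\kappa n\log(m\kappa)$. Now apply (4.2) and (4.3). ∎

We next show that every factor in (1.4) is needed.

THEOREM 4.4. *There are absolute constants $c_1,c>0$ such that, under (1.5),*
$$\omega(m,n,\kappa;\varepsilon)\ge c\,\Phi(\varepsilon)\qquad(0<\varepsilon\le1/m).$$
*A single matrix $B'=B''$ and a single cube serve for all these $\varepsilon$.*

*Proof.* Put $L=\log(m\kappa)$. A large $c_1$ forces both $n$ and $L$ to be large. Let
$$J=\lfloor n/4\rfloor,\qquad T=\lfloor L/20\rfloor,\qquad d=n-2-J\ge n/2.$$
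Choose vectors $\sigma_{ja}\in\{-1,1\}^d$, for $1\le j\le J$ and $1\le a\le T$, whose pairwise inner products are at most $d/8$. They exist because, by Hoeffding's inequality, a random choice fails with probability at most $(JT)^2\exp(-d/128)$. This is less than 1 by the last condition in (1.5).

In the $n-1$ variables $v=(x,\lambda,u)\in\mathbb R^d\times\mathbb R\times\mathbb R^J$, consider
$$\pm x_i/\kappa\le1+\xi,\qquad\pm\lambda/\kappa\le1+\xi,\qquad u_j/\kappa\le1+\xi,\qquad-u_j\le\xi,$$
$$\tfrac12\big[32^{-a}(\sigma_{ja}^Tx/d-\lambda/4)-u_j\big]\le\xi.$$
Each row has its own independent $\xi$, uniform on $[0,1]$. We call the rows of the second line *cuts*. The matrix satisfies (1.2) and has $m_1=2(n-1)+JT\le nL/2\le m/2$ rows.

Put $k_0=\lfloor m/4\rfloor$. Repeat the rows, each at least $q=\lfloor m/(2m_1)\rfloor\ge m/(2nL)$ times, to obtain a matrix $B_0$ with $m-2k_0$ rows. Only the least $\xi$ among the copies of a row matters. With probability at least $1/2$, all these minima are at most $\nu=\log(2m_1)/q$. Since $n\le\exp(L/2)$,
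$$32^T\nu/\kappa\le\exp(L/5)\cdot2nL^2\exp(-L)\le2L^2\exp(-3L/10)\le1/100.$$
We work on this event.

Let $\xi_j$ be the minimum belonging to the row $-u_j$. Define
$$f^Tv=\frac1{m\kappa}\sum_j32^{-(j-1)T}u_j,\qquad z_*=-\frac1{m\kappa}\sum_j32^{-(j-1)T}\xi_j.$$
Then $\|f\|_1\le1/\kappa$ and $|z_*|\le1/m$. On the solution set, $f^Tv-z_*$ is a weighted sum of the nonnegative numbers $u_j+\xi_j$. The point with $x=0$, $\lambda=\kappa$ and all $u_j=-\xi_j$ is feasible, so $Y_{z_*}\ne\emptyset$.

For $l=(j-1)T+a$ put $h_l=32^{-l}/m$, and let $v_l$ be the point
$$x=\kappa\sigma_{ja},\qquad\lambda=\kappa,\qquad u_j=32^{-a}\kappa-\xi_j,\qquad u_i=-\xi_i\quad(i\ne j).$$
At this point the bracket in every cut is at most $-32^{-T}\kappa/8+\nu<0$. Thus $v_l$ is feasible, and $f^Tv_l=z_*+h_l$.

On the other hand, a point of $Y_{z_*+h_l/16}$ has $u_j\le32^{-a}\kappa/16$ and $\lambda\le2\kappa$. The cut $(j,a)$ then gives
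$$\sigma_{ja}^Tx/d\le\kappa/2+\kappa/16+2\cdot32^a\nu\le3\kappa/4.$$
Its distance from $v_l$ is therefore at least $\kappa/4$.

Apply Lemma 3.2 to the intervals $[z_*+h_l/32,\ z_*+h_l]$ for those $l\le JT$ with $4\varepsilon\le h_l/32$. For $\varepsilon\le2^{-12}/m$ we get
$$\omega(\varepsilon)\ge\frac{k_0\kappa\varepsilon}{24}\min\Big\{JT,\ \Big\lfloor\log_{32}\frac1{128m\varepsilon}\Big\rfloor\Big\}\ge c\,\Phi(\varepsilon).$$
For $2^{-12}/m<\varepsilon\le1/m$, use the perturbation of size $2^{-12}/m$. ∎

That construction spends one inequality on each scale. One might therefore hope to replace the logarithm by a polynomial in $m$, which would make the mean estimate linear in Daniel's constant at modest cost. Lemma 3.5 rules this out.

THEOREM 4.5. *For each $0<\alpha<1$ there are a constant $c_\alpha$ and a sequence of triples $(m,n,\kappa)$, with $m\to\infty$ and $m\le c_\alpha\log\log\kappa$, such that*
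$$\liminf_{\varepsilon\to0}\frac{\omega(m,n,\kappa;\varepsilon)}{\kappa\varepsilon}\ \ge\ (\log\kappa)^\alpha\ \ge\ \exp(\alpha m/c_\alpha).$$
*Again one may take $B'=B''$.*

*Proof.* Choose $d$ with $d/(d+2)>\alpha$. Then choose $q$ so large that $N/\mu^2=q^d/h^2>(6N)^\alpha$. Constants may now depend on $\alpha$.

For $k\ge1$ write $\Gamma_k$ as $Gv\le0$, in $n_0$ variables. Put
$$M=\Omega_k^{5N},\qquad\Theta=(n_0M)^{n_0+2},\qquad\kappa=M\Theta,\qquad\kappa_1=\kappa/(d+1).$$
Let $B_0v\le b$ be the system
$$Gv/(n_0M)\le\xi,\qquad\pm v_i/\kappa\le1+\xi,$$
with an independent uniform $\xi\in[0,1]$ in each row. Its matrix satisfies (1.2), and $v=0$ is always a solution.

We use the following form of Hoffman's bound [Schrijver (1986), Theorem 10.5]. If the inverses of all nonsingular submatrices of $G$ have entries of magnitude at most $\beta$, then each $v$ is within $n_0\beta\|(Gv)^+\|$ of a solution of $Gv\le0$. Cramer's rule allows $\beta=(n_0M)^{n_0}$. Hence every solution $v$ of $B_0v\le b$ is within $\Theta$ of a solution $\tilde v$ of $\Gamma_k$.

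For a word $w$ of length $k$, let $v_w$ be $\kappa_1$ times the solution in Lemma 3.5(i). It satisfies $B_0v_w\le b$, and at this point $t=\kappa_1t_w$ and $\mu^{2k}\varphi_w=\kappa_1$.

Suppose that $B_0v\le b$ and $t\le\kappa_1t_w/4$. Since $\Theta\le\kappa_1t_w/4$, the nearby point $\tilde v$ has $\tilde t/t_w\le\kappa_1/2$ and $\tilde\lambda\le3\kappa$. Lemma 3.5(ii) gives $\mu^{2k}\varphi_w(\tilde z)\le3\kappa_1/4$. The coefficients of $\varphi_w$ have $\ell_1$-norm at most $4d$. Therefore, for large $k$,
$$\|v-v_w\|\ge\frac{\kappa_1\mu^{-2k}}{16d}-\Theta\ge\frac{\kappa_1\mu^{-2k}}{32d}.$$

Apply Lemma 3.2 with $k_0=1$, with $f^Tv=t/(2\kappa)$, and with the $N^k$ intervals
$$\Big[\frac{\kappa_1t_w}{16\kappa},\ \frac{\kappa_1t_w}{2\kappa}\Big].$$
Their interiors are disjoint because the $t_w$ differ by factors of at least 8. For all sufficiently small $\varepsilon$ we obtain $\omega(\varepsilon)\ge c\kappa\varepsilon(N/\mu^2)^k$.

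Finally, $m$ has order $k$, and $(5N)^k\le\log\kappa\le ck(5N)^k\le c(6N)^k$. By the choice of $q$, the assertions hold for all large $k$. ∎

The exponential growth in Theorem 4.5 is of the right kind. Between consecutive heights of vertices of $P(b)$, the set $K_u$ is the Minkowski interpolation of its two end sets. Each such piece has length at most $2R$, so $\Lambda(b)\le2^{m+1}R$. By (4.2) and (4.3), $\omega(\varepsilon)\le cm2^m\kappa\varepsilon$. In particular, the order $\log\log\kappa$ for the number of inequalities cannot be reduced. We have not determined the exact order of $\omega$ outside the range (1.5).

It remains to return to Daniel's question for the general system.

THEOREM 4.6. *For every system (1.1) there are $c,\rho_0>0$, depending on the system and on $\hat x$, with the following property. Let the primed data be within $\varepsilon'$ of the original data, with $\operatorname{rank}B'=\operatorname{rank}B$. Let the doubly primed data be within $\varepsilon$ of the primed data. Suppose that $\rho>0$ and $\varepsilon'(1+\|\hat x\|)\le\rho\le\rho_0$. Form $S'_\xi$ and $S''_\xi$ by adding to both $b'$ and $b''$ a vector $\xi$ uniform on $\{\|\xi\|\le\rho\}$. Then for each $r\ge0$,*
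$$\mathbf E\,\sup\{\operatorname{dist}(x,S'_\xi)\mid x\in S''_\xi,\ \|x\|\le r\}\le c\varepsilon(1+r)^2,$$
*where the supremum is zero if $S'_\xi$ is empty or there is no such $x$. If $S$ is bounded and both perturbations satisfy the hypotheses placed on the primed one, then*
$$\mathbf E\,H(S'_\xi,S''_\xi)\le c\varepsilon.$$

*Proof.* Let $V$ be the row space of $B$. If $Bv\le0$, then $\hat x+\theta v\in S$ for small $\theta>0$, and so $Bv=0$. By compactness, $\|v\|\le c\|(Bv)^+\|$ on $V$. For small $\rho_0$ the same holds for $B'$, with twice the constant. The rank hypothesis then gives $\mathbb R^n=V\oplus\ker B'$.

Put $\beta=b'+\xi-B'\hat x$ and $\varepsilon_1=\varepsilon(1+r)$. The vector $\beta/(2\rho)$ is uniform on an admissible cube. Let $D$ be the oscillation $\operatorname{osc}_{\varepsilon_1}(\beta)$ of the system $B'v\le\beta$, $v\in V$. If $V=\{0\}$, then $D=0$. Otherwise, in suitably scaled fixed coordinates on $V$, the matrix satisfies (1.2) with $\kappa$ independent of the perturbation. Theorem 4.1 and homogeneity give
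$$\mathbf ED\le2\rho\cdot c\,\frac{\varepsilon_1}{2\rho}=c\varepsilon_1.$$

Suppose that $S'_\xi\ne\emptyset$, and let $x\in S''_\xi$ with $\|x\|\le r$. Then $x$ violates the inequalities of $S'_\xi$ by at most $\varepsilon_1$. Let $v$ be the component of $x-\hat x$ in $V$, so that $B'v\le\beta+\varepsilon_1e$. Since $S'_\xi$ is nonempty, the system on $V$ with right-hand side $\beta$ is solvable. Hence there is $v'\in V$ with $B'v'\le\beta$ and $\|v'-v\|\le D$. Also $\|v'\|\le c\rho$.

Both $x_1=x+v'-v$ and $x_2=\hat x+v'$ satisfy $B'x_i\le b'+\xi$. Moreover,
$$A'x_1\le a'+\gamma e,\qquad A'x_2\le a'-h_0e,$$
where $\gamma=c(\varepsilon_1+D)$, and $h_0>0$ is a constant when $\rho_0$ is small. With $\lambda=\gamma/(\gamma+h_0)$, the point $(1-\lambda)x_1+\lambda x_2$ lies in $S'_\xi$. Its distance from $x$ is at most
$$D+\lambda\|x_2-x\|\le c(1+r)(\varepsilon_1+D).$$
Taking the supremum and then the mean proves the first claim.

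If $S$ is bounded, the full constraint matrix $G$ satisfies $\|x\|\le c\|(Gx)^+\|$, and this persists under small perturbations. All the sets then lie in a fixed ball. The second claim follows by applying the first in both directions. ∎
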